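# WRFMR: Conditions for Global Convergence in Cooperative Repeated Games

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** The weighted relative frequency of obtaining the maximal reward (WRFMR) is a reinforcement learning algorithm for agents that cannot see one another's actions. Its known guarantee is local, concerns a differential-equation model, and requires optimal joint actions that share no component. We prove a global result for the stochastic algorithm itself, with constant parameters, in cooperative repeated games with deterministic rewards. Let $\alpha$, $T$, and $\beta$ be the learning rate, the temperature, and the weight, and let each agent have at most $k$ actions. We treat two cases. In the first, the game is arbitrary, $0<\beta<1/k$, and $\alpha\beta\le T$. In the second, $0<\beta<1/2$, $\alpha/T$ is small enough, and no two optimal joint actions differ in exactly one component. In both cases, once an optimal joint action has been played, almost surely only finitely many suboptimal rounds follow and the strategies converge. The probability that none is ever played is exponentially small in $T/\alpha$. The bound $1/k$ is optimal within a factor of two: for $2/k<\beta<1/2$ and suitable learning rates, there is a game with many agents in which miscoordination continues forever with positive probability.

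**INDEX TERMS** Multi-agent reinforcement learning, independent learner, repeated game, almost sure convergence.

## I. INTRODUCTION

An independent learner chooses its action without observing its teammates. A team of such learners must find a best joint action and, if there are several, agree on which to use. Liu, Zhang, and Wang [1] proposed WRFMR for this problem. Their main theorem considers a differential equation that approximates the algorithm for an infinitesimal learning rate and a weight $\beta\in[0,1/2)$. If no two optimal joint actions share a component, each of them is an asymptotically stable critical point of that equation.

Three questions remain. The theorem does not say whether learning ever approaches an optimal joint action. It excludes games in which an agent has interchangeable actions. Its model also replaces each frequency estimate by the current success probability, whereas the algorithm leaves the estimate of an unplayed action frozen.

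This article analyzes the algorithm directly and makes three contributions. First, we prove global convergence after the first optimal play. This holds in every game if $0<\beta<1/k$ and $\alpha\beta\le T$. It holds for all $\beta\in(0,1/2)$ and small $\alpha/T$ in a class of games that contains the class of [1]. Second, we prove that every optimal joint action of every game is locally stable for the algorithm on the whole range $\beta\in[0,1/2)$. Third, we show that global convergence can fail when $\beta>2/k$.

Section II reviews earlier work. Section III fixes the setting. Section IV proves the convergence theorems. Section V constructs the counterexample, and Section VI concludes.

## II. PREVIOUS WORK

Claus and Boutilier [2] showed that independent Q-learners may settle on suboptimal equilibria. The FMQ heuristic [3] counters this by tracking how often an action obtains its maximal reward. FMRQ [4] learns from this frequency and was analyzed in particular repeated games. WRFMR [1] adds a normalization and a weight. For the related learning automaton LA-OCA [5], strict optimal joint actions are stable critical points of a continuous model. We know of no convergence theorem for the stochastic WRFMR iteration.

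Other algorithms obtain optimality by other means. Distributed Q-learning [6] combines optimistic values with a rule that changes the policy only upon a strict improvement. Optimal adaptive learning [7] converges with probability one but observes joint actions. For independent gradient bandits, Li, Lai, and Wang [8] prove stationarity in general, exhibit suboptimal traps, and obtain global rates under conditions on the reward table. Table 1 compares the guarantees for WRFMR.

**TABLE 1.** Guarantees for WRFMR.

| Result | Object | Games | Parameters | Conclusion |
|---|---|---|---|---|
| [1] | ODE model | optima share no component | $0\le\beta<1/2$ | local |
| Theorem 1(a) | algorithm | all | $0<\beta<1/k$, $\alpha\beta\le T$ | global |
| Theorem 1(b) | algorithm | strict | $0<\beta<1/2$, $\alpha/T$ small | global |
| Theorem 2 | algorithm | all | $0\le\beta<1/2$ | local |

Two ideas in our proof are borrowed. Step 2 uses weighted growth rates of ergodic measures, a method from persistence theory [9]–[11]. Step 5 builds on the classical device of a positive-probability path to an absorbing state, as in [12]. Here action probabilities have no positive lower bound, so that device has to be combined with a compactness argument.

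## III. PRELIMINARIES

### A. COOPERATIVE REPEATED GAMES

There are $n$ agents with finite action sets $A_i$. Put $A=\prod_iA_i$ and $k=\max_i|A_i|\ge2$. A joint action $a$ gives every agent the deterministic reward $r(a)$. Let $r^*$ be the maximal reward, $O^*$ the set of joint actions attaining it, and $m=|O^*|$.

A *box* is a nonempty product set $B=\prod_iB_i\subseteq A$. The game is *strict* if no two elements of $O^*$ differ in exactly one component. The games covered by [1] are strict. In a strict game, every box in $O^*$ is a single joint action.

### B. PROBABILISTIC TOOLS

We use the following facts for a filtration $(\mathcal F_t)$ [13].

- *Lévy's zero–one law:* $\Pr(\Lambda\mid\mathcal F_t)\to1_\Lambda$ almost surely for $\Lambda\in\mathcal F_\infty$.
- *Conditional Borel–Cantelli lemma:* almost surely, events $E_t\in\mathcal F_{t+1}$ occur infinitely often exactly when $\sum_t\Pr(E_t\mid\mathcal F_t)=\infty$.
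- *Azuma's inequality:* a supermartingale with increments bounded by $b$ rises by at least $x$ in $t$ steps with probability at most $e^{-x^2/(2tb^2)}$. In particular, a martingale with bounded increments is almost surely $o(t)$.

We also use the ergodic theorem, and the fact that every invariant law of a Feller chain on a compact metric space is a mixture of ergodic laws.

## IV. CONVERGENCE OF THE WRFMR ALGORITHM

### A. FORMULATION OF THE ALGORITHM

Agent $i$ stores a value $Q_{ij}$ and a frequency estimate $f_{ij}$ for each $j\in A_i$, all initially zero. It also stores the *record*, the largest reward so far, initially $-\infty$. Put $F_i=\sum_jf_{ij}$ and $u_{ij}=f_{ij}/F_i$, with $u_{ij}=0$ while $F_i=0$. In round $t=0,1,\dots$ the agents draw their actions independently from $p_i(t)$ and update all values, where

$$p_{ij}(t)\propto e^{Q_{ij}(t)/T},\qquad Q_{ij}(t+1)=Q_{ij}(t)+\alpha\big[(1-\beta)u_{ij}(t)-\beta p_{ij}(t)\big].\tag{1}$$

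As in equations (5) and (6) of [1], the reward of the drawn joint action $a$ is compared with the previous record.

- If it is smaller, $f_{ia_i}\leftarrow(1-\alpha_l)f_{ia_i}$.
- If it is equal, $f_{ia_i}\leftarrow(1-\alpha_l)f_{ia_i}+\alpha_l$.
- If it is larger, $f_{ia_i}\leftarrow(1-\alpha_h)f_{ia_i}+\alpha_h$, the other estimates are multiplied by $1-\alpha_l$, and the record is raised.

The parameters $\alpha,T>0$, $0<\alpha_l<\alpha_h\le1$, and $\beta$ are constant. We abbreviate

$$\eta=\frac\alpha T,\qquad\gamma=\alpha_l,\qquad\lambda=-\ln(1-\gamma),\qquad\rho=\frac{1-\beta}\beta,\qquad\kappa=\rho-1,$$

the last two when $\beta>0$. Write $\pi(a)=\prod_ip_{ia_i}$. When one agent is fixed, we drop its index and write $p(J)$, $f(J)$, $u(J)$ for sums over a set $J$ of its actions.

The agents *lock in* on a box $B$ if the reward is constant on $B$, only elements of $B$ are played from some round on, and each $p_i(t)$ converges exponentially fast to the uniform distribution on $B_i$. The round and the rate may be random.

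### B. GLOBAL ANALYSIS OF THE ALGORITHM

**Theorem 1:** Let $0<\beta<1/2$, and assume one of the following.

(a) $\beta<1/k$ and $\alpha\beta\le T$.

(b) The game is strict and $\alpha/T\le\eta_0$, where $\eta_0\in(0,1]$ is a constant depending only on $n,k,\beta,\alpha_l$.

Let $E$ be the event that an optimal joint action is played at least once. Almost surely on $E$, the agents lock in on a box of optimal joint actions. In case (b), this box is a single joint action. Moreover,

$$\Pr(E)\ge1-\exp\Big(-\frac{mT}{n\alpha|A|}\Big),\tag{2}$$

and $\Pr(E)=1$ if the record is instead initialized to $r^*$. In case (a), the agents almost surely lock in on some box even when $E$ fails.

*Proof:* We first freeze the record. Fix a nonempty $O\subseteq A$, with $O=O^*$ in case (b). Call a round a *success* if its joint action lies in $O$, and a *failure* otherwise. In the *$O$-chain*, the estimate $f$ of each played action becomes $(1-\gamma)f+\gamma$ after a success and $(1-\gamma)f$ after a failure. By (1), each agent's next strategy is

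$$p_j'\propto p_je^{\eta h_j},\qquad h_j=(1-\beta)u_j-\beta p_j.\tag{3}$$

The state $z=(p,f)$ lies in a compact space, in which we allow zero probabilities. Rule (3) preserves the support of $p$. Call $D_j=-\ln p_j$ the *depth* of action $j$. Since $h_j\in[-\beta,1-\beta]$, a finite depth changes by at most $\eta$ per round.

A state is *regular* if all $p_{ij}>0$ and some $a\in O$ has $f_{ia_i}>0$ for all $i$. Regular states stay regular. Let $v(z)$ be the probability of finitely many failures when starting from $z$. Steps 1–5 show that $v=1$ on regular states, and Step 6 deduces the theorem. Below, $c$ and $C$ are positive constants that do not depend on the state or on the scale $L$. They may change from line to line. In both cases, $\eta\beta\le1$.

**Step 1: One-round estimates.** Fix an agent and a nonempty subset $B$ of its support. Put

$$\omega=\max_{b,b'\in B}\ln\frac{p_b}{p_{b'}},\qquad\chi=\max_{b,b'\in B}|u_b-u_{b'}|.$$

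The function $s\mapsto\ln s-\eta\beta s$ is increasing on $(0,1]$, so the next value of $\omega$ satisfies $\omega'\le\omega-\eta\beta(\max_Bp-\min_Bp)+\eta\chi$. If $p(B)\ge1/2$, this gives

$$\omega'\le\omega-\frac{\eta\beta}{2k}(1-e^{-\omega})+\eta\chi.$$

The right side is increasing in $\omega$, which yields two facts.

**(B1)** If $p(B)\ge1/2$ and $\omega\le1$, then $p_b\ge c_0:=1/(2ek)$ on $B$. If also $\chi\le\beta/(4k)$, then $\omega'\le1$.

**(B2)** If eventually $p(B)\ge1/2$, and $\chi\to0$, then $\omega\to0$. The convergence is exponential if that of $\chi$ is.

For $j\notin B$ in the support, let $G_j=\ln p_j-|B|^{-1}\sum_{b\in B}\ln p_b$. Then $p_j\le e^{G_j}$ and

$$G_j'-G_j=\eta\Big[(1-\beta)\Big(u_j-\frac{u(B)}{|B|}\Big)-\beta p_j+\beta\frac{p(B)}{|B|}\Big].\tag{4}$$

Put $\sigma=\kappa(2k+1)^{-k}$. Let $F_0=k-1$ in case (a) and $F_0=\rho-\sigma$ in case (b). In both cases $F_0<\rho$, so we can fix $\delta\in(0,\beta/(8k)]$ with

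$$c_1:=\eta\Big[\frac{(1-\beta)(1-2\delta)}{F_0+k\delta}-\beta\Big]>0.$$

Suppose $f\ge1-\delta$ on $B$. Then $\chi\le\delta$, and (4) gives two more facts.

**(B3)** If $f_j\le\delta$ and $F\le F_0+k\delta$, then $G_j'\le G_j-c_1$.

**(B4)** If $f_j\ge1-\delta$, $p_j\le1/(8k)$, and $p(B)\ge1/2$, then $G_j'\ge G_j+c_2$, where $c_2=\eta\beta/(4k)$.

**Step 2: Runs of failures end.** For $L\ge1$, an *$L$-state* is a regular state in which some $a\in O$ has $p_{ia_i}\ge e^{-L}$ and $f_{ia_i}\ge e^{-L}$ for all $i$. We show that, from any $L$-state,

$$\Pr(\text{no success in the first }L^2\text{ rounds})\le CL^{-c}.\tag{5}$$

Consider the auxiliary process that treats every round as a failure. We claim that there is an integer $q$ such that, from every $L$-state, this process reaches $\min_ip_{ia_i}\ge1/q$ within $qL$ rounds with probability at least $1/2$.

Suppose not, and take an offending $L_q$-state for every $q$. Pass to a subsequence along which $a$ is fixed and all initial ratios $-\ln p_{ij}/L_q$ and $-\ln u_{ij}/L_q$ converge in $[0,\infty]$. Choose integers $N_q\le qL_q$ such that $N_q/L_q\to\infty$, but more slowly than every divergent ratio.

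Fix an agent. Let $I$ and $J$ be the sets of actions whose first and second ratios, respectively, have finite limits. Then $a_i\in I\cap J$, because $u_{a_i}\ge f_{a_i}/k$.

In the auxiliary process, the agent's pair $(p,u)$ is a Feller chain on a product of two closed simplices. The vector $p$ follows (3). The played coordinate of $u$ is multiplied by $1-\gamma$, and $u$ is then renormalized. The expected increments of $\ln p_j$ and $\ln u_j$ extend to the continuous functions

$$\xi_j=\eta h_j-\ln\sum_lp_le^{\eta h_l},\qquad\zeta_j=-\lambda p_j-\sum_lp_l\ln(1-\gamma u_l).$$

Along a further subsequence, the law of $(p,u)$ at a uniformly chosen time below $N_q$ converges to an invariant law $\mu$. Telescoping the increments and using $\ln p_j,\ln u_j\le0$ gives

$$\mu(\xi_j)\le0\quad(j\in I),\qquad\mu(\zeta_j)\le0\quad(j\in J).\tag{6}$$

The logarithms have bounded increments. By the choice of $N_q$, therefore, $\mu$-almost surely $p$ is supported in $I$ and $u$ in $J$.

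Let $\nu$ be an ergodic component of $\mu$, and write bars for $\nu$-means. Under $\nu$, the supports $P\subseteq I$ of $p$ and $U\subseteq J$ of $u$ are constant. For $j\in P$, the sequence $\ln p_j(t)$ is finite and stationary, so $\ln p_j(t)/t\to0$ in probability. The ergodic theorem then gives $\nu(\xi_j)=0$. Likewise, $\nu(\zeta_j)=0$ on $U$.

Thus $(1-\beta)\bar u_j-\beta\bar p_j$ is constant on $P$, and $\bar p_j$ is constant on $U$. Since $\bar p_j>0$ exactly on $P$, either $U\subseteq P$ or $U\cap P=\emptyset$. Put $s=|P|$.

*Type 1: $U\subseteq P$.* Summing over $P$ shows that the first constant is $(1-2\beta)/s>0$. Hence $U=P$ and $\bar p_j=1/s$ on $P$. For $j\notin P$,

$$\nu(\xi_j)=-\eta(1-2\beta)/s,\qquad\nu(\zeta_j)=\lambda/s.$$

*Type 2: $U\cap P=\emptyset$.* Again $\bar p_j=1/s$ on $P$, and now $\nu(\zeta_j)=-\lambda/s$ on $P$. For $j\notin P$,

$$\nu(\xi_j)=\eta\big[(1-\beta)\bar u_j+\beta/s\big]>0,\qquad\nu(\zeta_j)=0.$$

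Suppose some $j$ lies in $J\setminus I$. Then $\nu(\zeta_j)$ is positive for type 1 and zero for type 2, so by (6) almost every component has type 2. Now $\mu(\xi_{a_i})\le0$ forces $a_i\in P$ for almost every component.

Suppose instead that $J\subseteq I$. Let $W=\sum_{j\in J}[\lambda\xi_j+\eta(1-\beta)\zeta_j]$, so that $\mu(W)\le0$. The formulas above give

$$\frac{\nu(W)}{\lambda\eta}=\begin{cases}\beta(|J|-s)/s&\text{for type 1},\\(1-\beta)\big(1-|J\cap P|/s\big)+\beta|J\setminus P|/s&\text{for type 2}.\end{cases}$$

The first value is nonnegative and vanishes only if $P=J$. The second is positive, because $\emptyset\ne U\subseteq J\setminus P$. Hence $P=J\ni a_i$ for almost every component.

In either situation, $\mu(p_{a_i}>0)=1$. Choose $\varepsilon>0$ such that $\mu(p_{a_i}>\varepsilon)>1-1/(2n)$ for every agent. For large $q$, at the uniformly chosen time all agents have $p_{ia_i}>\varepsilon>1/q$ with probability above $1/2$. This contradiction proves the claim.

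The auxiliary process and the $O$-chain agree until an element of $O$ is drawn. So, from an $L$-state, a success occurs within $qL+1$ rounds with probability at least $q^{-n}/2$. After $t$ rounds, an $L$-state has become an $(L+(\eta+\lambda)t)$-state. We can therefore repeat this trial with geometrically growing lengths. At least $c\ln L-C$ trials fit into $L^2$ rounds, which proves (5).

**Step 3: In case (b), deep actions carry little frequency.** Call a nonempty set $H$ of one agent's actions *heavy* if $\varphi=\min_Hf$ satisfies

$$\varphi\ge\sigma,\qquad f(H)\ge\kappa-\frac\varphi{2k}.$$

**(H)** Every set $J$ with $f(J)\ge\kappa-\sigma$ contains a heavy set.

To see this, order $J$ so that $f_1\ge f_2\ge\cdots$, and put $R_l=\sum_{j>l}f_j$. If $\{1,\dots,l\}$ is not heavy, then $f_l<2k(R_l+\sigma)$, so $R_{l-1}+\sigma<(2k+1)(R_l+\sigma)$. If this held for all $l$, we would get $f(J)+\sigma<(2k+1)^k\sigma=\kappa$.

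Let $\Phi$ be the maximum of $\min_{j\in H}D_j$ over all agents and all heavy sets $H$, with $\Phi=0$ if there are none. We show that there is $C_1$ such that, for large $L$ and any regular initial state with $\Phi\le L$,

$$\Pr\big(\Phi(t)\le L/2\text{ for all }t\in[C_1L,L^3]\big)\ge1-Ce^{-cL}.\tag{7}$$

Fix an agent and $K\ge1$. Put $x=Q/T$, $M=K\ln\sum_le^{x_l/K}$, and $Y_j=M-x_j$. Then $Y_j$ is a function of $p$, and $|Y_j-D_j|\le K\ln k$.

Consider a block of $\ell$ rounds, with $\eta\ell\le1$. Suppose that at its start, taken as time 0, $H$ is heavy and all its members have depth at least $D>K^2$. Let $R=f(H)$, $\varphi=\min_Hf$, and $V=\{l:p_l\ge e^{-K^2}\}$, all evaluated at time 0. The constants in $O(\cdot)$ below depend only on $n$ and $k$.

Let $w$ be the probability vector with $w_l\propto e^{x_l/K}$, and put $w^*=\max_lw_l$. Then $p_l^{1/K}\le w_l/w^*\le(kp_l)^{1/K}$. Hence $\sum_lw_lp_l\ge w^*k^{-1/K}$ by convexity, and $w_l\le3ke^{-K}$ off $V$ throughout the block. Taylor's theorem gives $M'-M\le\eta\sum_lw_lh_l+\eta^2/K$. Therefore

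$$\frac{M'-M}\eta\le w^*(0)\big[(1-\beta)u(V)-\beta\big]+\varepsilon_K+O(\eta\ell),\tag{8}$$

where $\varepsilon_K=3ke^{-K}+1-k^{-1/K}+1/K\to0$ as $K\to\infty$.

Let $s_l$ be the probability of success if the agent plays $l$. Strictness gives $\sum_ls_l\le1$. The expected increment of $f_l$ is $\gamma p_l(s_l-f_l)$, and $p_l,s_l$ move by $O(\eta\ell)$ during the block. Hence, for $l\in V$,

$$\mathbb Ef_l(t)\le s_l(0)+(1-\gamma e^{-K^2})^t+O(\eta\ell^2).$$

Except with probability $O(\ell e^{-D})$, no member of $H$ is played in the block, and then $u(V)\le f(V)/(f(V)+R)$. By Jensen's inequality,

$$\frac1\ell\sum_{t<\ell}\mathbb Eu(V)\le\frac1{1+R}+\frac{ke^{K^2}}{\gamma\ell}+O(\eta\ell^2+\ell e^{-D}).$$

Since $H$ is heavy,

$$\frac{1-\beta}{1+R}-\beta=\frac{\beta(\kappa-R)}{1+R}\le\frac\varphi{4k}.$$

On the other hand, $\mathbb Eh_j\ge\varphi/(2k)-O(\ell e^{-D})$ for $j\in H$, because $F\le k$. Combining these bounds with (8) gives, for $j\in H$,

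$$\frac{\mathbb E[Y_j(\ell)-Y_j(0)]}{\eta\ell}\le-\frac\sigma{4k}+\varepsilon_K+\frac{ke^{K^2}}{\gamma\ell}+O(\eta\ell^2+\ell e^{-D})\le-\frac\sigma{8k}.\tag{9}$$

For the last inequality, choose $K$, then $\ell$, then $D$ large, and finally $\eta_0\le1/\ell$ small. This defines $\eta_0$.

Now split time into blocks of length $\ell$, and let $L\ge4D$. Call a block *active* for $j$ if, at its start, $j$ lies in a heavy set whose members all have depth at least $L/4$. Put $c_3=\eta\sigma/(16k)$. By (9), the sum over active blocks of $\Delta Y_j+2c_3\ell$ is a supermartingale with bounded increments. Azuma's inequality and union bounds show that, with probability at least $1-Ce^{-cL}$, the following hold for all agents and actions.

- No action of depth at least $L/8$ is played up to time $L^3$.
- If all blocks between two block boundaries $t_0\le t_1\le L^3$ are active for $j$, then $Y_j(t_1)-Y_j(t_0)\le L/16-c_3(t_1-t_0)$.

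On this event, suppose that at a time $t\le L^3$ some heavy set $H$ has all depths above $L/2$. Let $t_1$ be the last boundary not after $t$. Let $t_0$ be the earliest boundary such that all depths in $H$ are at least $L/4$ at every boundary in $[t_0,t_1]$. No member of $H$ is played between $t_0$ and $t$, so $H$ is heavy throughout. Its member $j$ of least depth at $t_0$ therefore satisfies

$$L/2<D_j(t)\le D_j(t_0)+L/16-c_3(t-t_0)+C.$$

If $t_0>0$, then $D_j(t_0)\le L/4+1$, which is impossible for large $L$. If $t_0=0$, then $D_j(0)\le\Phi(0)\le L$, which forces $t<C_1L$ for a suitable $C_1$. This proves (7).

**Step 4: Return to a bounded scale.** Call a state *$L$-good* if it is an $L$-state and, in case (b), $\Phi\le L$. Start from an $L$-good state with $L$ large, and wait $\lceil C_1L\rceil$ rounds, taking $C_1=1$ in case (a). The state is then a $CL$-state. By (5), a further success occurs before time $L^3-1$ with probability at least $1-CL^{-c}$.

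The probability that a joint action with $\pi(a)<e^{-L/4}$ is drawn in the first $L^3$ rounds is at most $L^3|A|e^{-L/4}$. If none is drawn, then just after the success we have $p_{ia_i}\ge e^{-L/4-\eta}$ and $f_{ia_i}\ge\gamma$ for all $i$. Together with (7), this shows that an $(L/2)$-good state is reached with probability at least $1-CL^{-c}$.

Fix a large $L_0$ with $\sum_{l\ge1}C(2^lL_0)^{-c}\le1/2$. Every regular state is $2^lL_0$-good for some $l$. By the strong Markov property, *from every regular state an $L_0$-good state is reached with probability at least $1/2$.*

**Step 5: $v$ is bounded away from zero on $L_0$-good states.** Let $Z$ be the closed set of limits of regular states $z_q$ with $v(z_q)\to0$. The Markov property gives two rules.

**(Z1)** If $z\in Z$, all $F_i>0$, and $\pi(a)>0$, then the successor of $z$ under $a$ lies in $Z$. Indeed, the successor map is continuous at $z$, and the value of $v$ at the successor of $z_q$ is at most $v(z_q)/\pi_q(a)$.

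**(Z2)** Suppose $v(z_q)\to0$ and, starting from $z_q$, a stopping time is finite with probability at least $c$. Then some possible stopped state $z_q'$ has $v(z_q')\le v(z_q)/c$. Every limit point of $(z_q')$ lies in $Z$.

Call a state *admissible* if all $F_i>0$ and, in case (b), each agent's estimates outside its support sum to at most $\kappa-\sigma$. A *rest point* with box $B\subseteq O$ is a state in which each $p_i$ is uniform on $B_i$ and $f_i=1$ on $B_i$. Let $\mathcal R$ be the compact set of admissible rest points in $Z$.

**(R)** Let $z\in Z$ be admissible, and let $B$ be a maximal box in $O\cap\operatorname{supp}\pi$. Then $\mathcal R$ contains the rest point with box $B$ whose estimates vanish on $\operatorname{supp}p_i\setminus B_i$ and agree with those of $z$ outside $\operatorname{supp}p_i$.

To prove (R), note that by maximality each $j\in\operatorname{supp}p_i\setminus B_i$ has some $b_{-i}\in B_{-i}$ with $(j,b_{-i})\notin O$. Starting from $z$, play each of these joint actions $N$ times, where $(1-\gamma)^N\le\delta$. Then cycle through $B$ forever. By (Z1), all resulting states lie in $Z$, and $f\to1$ on $B$.

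An agent with such an action $j$ has $F\le k-1+\delta$ in case (a). In case (b), it has $F\le1+\kappa-\sigma+k\delta$, since $B$ is a singleton. So (B3) gives $p_j\to0$, and (B2) shows that each strategy tends to the uniform distribution on $B_i$. Taking this limit and then letting $N\to\infty$ proves (R).

Assume now that $v$ has infimum zero on $L_0$-good states. Then $Z$ contains a limit of such states. This limit gives positive probability to an element of $O$. It is admissible, by (H) in case (b). Hence $\mathcal R\ne\emptyset$ by (R).

Among the boxes of points of $\mathcal R$, choose $B$ to maximize $\sum_i|B_i|$. Call an action $j\notin B_i$ *compatible* if $\{j\}\times B_{-i}\subseteq O$, and *incompatible* otherwise. In case (b), no action is compatible. Among the points of $\mathcal R$ with box $B$, choose $z^*=(p^*,f^*)$ to minimize

$$\Psi=\sum_{\text{incompatible}}f_{ij}-\sum_{\text{compatible}}f_{ij}.$$

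Let $z\in Z$ be admissible with $B\subseteq\operatorname{supp}\pi$. By (R) and the choice of $B$, no compatible action has positive probability at $z$. Thus $B$ itself is maximal in $O\cap\operatorname{supp}\pi$, and (R) gives

$$\Psi(z)-\sum_{(i,j):\,j\notin B_i,\ p_{ij}>0}f_{ij}\ \ge\ \Psi(z^*).\tag{10}$$

We derive a contradiction by following the chain as it leaves $z^*$. Take regular $z_q\to z^*$ with $v(z_q)\to0$. Fix $\theta>0$ with

$$\theta\le\frac{e^{-\eta}}{8k},\qquad\frac{nk\theta}{c_0(1-e^{-c_2})}\le\frac12.$$

Starting from $z_q$, let $\tau$ be the first round in which an action outside $B$ either has probability at least $\theta$ (an *arrival*) or is drawn. All earlier rounds are successes, so $\Pr(\tau=\infty)\le v(z_q)\to0$.

For large $q$ and $t\le\tau$, the estimates outside $B$ are unchanged. Those on $B$ are nondecreasing and at least $1-\delta$, and $p_i(B_i)\ge1/2$. By (B1), every action in $B$ has probability at least $c_0$. Two kinds of action outside $B$ can be set aside.

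- *Incompatible $j$ with $f_j^*=0$.* For large $q$, (B3) applies, so $\sum_{t\le\tau}p_j(t)\le e^{G_j(0)}/(1-e^{-c_1})\to0$. Such an action does not arrive, and it is drawn at $\tau$ with probability $o(1)$.
- *Compatible $j$ with $f_j^*=1$.* By (B4) and $e^{G_j}\le p_j/c_0$, the sum of $p_j(t)$ over rounds $t\le\tau$ without an arrival is at most $\theta/(c_0(1-e^{-c_2}))$. The probability that any such action is drawn in such a round is at most $1/2$.

Along a subsequence, one of the following events therefore has probability bounded away from zero, for a fixed pair $(i,j)$.

*Event 1: $j$ arrives at $\tau$ and is not of the first kind.* By (Z2), there is an admissible $z\in Z$ with $f=f^*$, $B\subseteq\operatorname{supp}\pi$, and $p_{ij}\ge\theta$. Then $j$ cannot be compatible, so $f_{ij}^*>0$. This contradicts (10).

*Event 2: $j$ is drawn at $\tau$, there is no arrival, and $j$ is of neither kind.* Fix $b_{-i}\in B_{-i}$, with $(j,b_{-i})\notin O$ if $j$ is incompatible. In each round up to $\tau$, the other agents draw $b_{-i}$ with probability at least $c_0^{n-1}$, independently of agent $i$. So $(j,b_{-i})$ is drawn at $\tau$ with probability bounded away from zero.

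Applying (Z2) at time $\tau+1$ gives $z\in Z$ with $B\subseteq\operatorname{supp}\pi$. Outside $B$, its estimates equal $f^*$ except at $(i,j)$. If $j$ is incompatible, that estimate is $(1-\gamma)f_{ij}^*<f_{ij}^*$. If $j$ is compatible, it is $(1-\gamma)f_{ij}^*+\gamma>f_{ij}^*$. Hence $z$ is admissible and $\Psi(z)<\Psi(z^*)$, again contradicting (10).

This proves the assertion of Step 5. By Step 4, $v$ is bounded away from zero on all regular states. Lévy's zero–one law now gives $v=1$.

**Step 6: The limit.** In the $O$-chain, let $S_i$ be the set of actions that agent $i$ plays infinitely often. Since failures stop, $f\to1$ on $S_i$. For $j\notin S_i$, the estimate $f_j$ is eventually constant, and $\sum_tp_j(t)<\infty$ by the conditional Borel–Cantelli lemma. By (B2), $p_i$ tends to the uniform distribution on $S_i$. Every element of $S=\prod_iS_i$ is then played with positive limiting frequency, so $S\subseteq O$.

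It follows that $f\to1$ exponentially on $S_i$, and by (B2), $\omega\to0$ exponentially. For $j\notin S_i$, the increment (4) is a constant plus a summable error. Since $G_j\to-\infty$, that constant is negative, and $p_j\to0$ exponentially.

Return to the algorithm. Fix a time at which the record is $r_0$ and has been attained. From then on, the algorithm coincides with the $O$-chain for $O=\{a:r(a)=r_0\}$, started at a regular state, until a larger reward is drawn. The record changes finitely often, and there are countably many choices of the time and $r_0$. Hence the agents almost surely lock in on a box whose reward is the final record. In case (b), this argument applies when the final record is $r^*$, that is, on $E$.

Finally, $\pi(a)\ge e^{-n\eta t}/|A|$ in round $t$ for every $a$. Thus

$$1-\Pr(E)\le\exp\Big(-\frac m{|A|}\sum_{t\ge0}e^{-n\eta t}\Big)\le\exp\Big(-\frac m{n\eta|A|}\Big).$$

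If the record starts at $r^*$, then $f=0$ and the strategies stay uniform until the first optimal play, so $\Pr(E)=1$. ∎

The repeated-game experiments of [1] use $\beta=0.1$, $\alpha=0.01$, $T=10$, and $k\le5$. These values satisfy (a), so the restriction placed there on the payoff matrices is not needed for convergence to optimal play after the first optimal round.

### C. LOCAL ANALYSIS OF THE ALGORITHM

**Theorem 2:** Consider any game, any $\alpha,T>0$, and any $\beta\in[0,1/2)$. Let $0\le\delta<1/2-\beta$ and $c=\eta(1-2\beta-2\delta)$. Suppose that at some time the record equals $r(a)$ and $u_{ia_i}\ge1-\delta$ for all $i$. Put $\Omega=\sum_i(1-p_{ia_i})/p_{ia_i}$. With conditional probability at least $\exp(-\Omega/(1-e^{-c}))$, only $a$ is played from then on. On that event, $\Omega$ is multiplied by at most $e^{-c}$ in each round.

*Proof:* While $a$ is repeated, $u_{ia_i}$ does not decrease. For $j\ne a_i$, the increment of $\ln(p_{ij}/p_{ia_i})$ is therefore at most $\eta[\beta-(1-\beta)(1-2\delta)]\le-c$. After $t$ repetitions, $a$ is drawn again with probability at least $\exp(-\Omega e^{-ct})$, where $\Omega$ is the initial value. Multiplying over $t$ completes the proof. ∎

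Thus every optimal joint action is locally stable for the algorithm, whether or not it shares components with another.

Theorem 2 also shows that (2) has the right order. With probability $1/|A|$, the first round plays a given suboptimal $a$. The theorem then applies with $\delta=0$ and $\Omega\le n(k-1)$. Hence, for a fixed nonconstant game and fixed $\beta$,

$$1-\Pr(E)=\exp(-\Theta(T/\alpha))\qquad\text{as }\alpha/T\to0.$$

## V. A COOPERATIVE TASK WITH PERMANENT MISCOORDINATION

Let every agent have the actions $0,1,\dots,k-1$. The joint action $(1,\dots,1)$ has reward 0, and every other joint action has reward 1.

**Theorem 3:** Let $k\ge5$, $2/k<\beta<1/2$, and $\alpha\beta\le T$. Suppose that, for some integer $N\ge1$, the number $\varphi=1-(1-\alpha_l)^N$ satisfies

$$\frac\kappa{k-2}<\varphi<\frac\kappa{\rho+(k-2)/2}.\tag{11}$$

Such an $N$ exists for all sufficiently small $\alpha_l$. If $n$ is large enough, then with positive probability the first round is optimal and yet a positive lower density of all rounds have reward 0.

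*Proof:* The interval (11) is nonempty exactly when $\beta>2/k$, and it lies in $(0,1)$. The numbers $1-(1-\alpha_l)^N$ rise to 1 in steps of at most $\alpha_l$, so they meet the interval when $\alpha_l$ is small.

For each agent, let $B=\{0,1\}$, $y=f_0+f_1$, and $R=(k-2)\varphi$. Note that $R>\kappa$. While all actions $j\ge2$ have estimate $\varphi$, equation (4) gives

$$G_j'-G_j\le\eta g(y),\qquad g(y)=(1-\beta)\frac{\varphi-y/2}{y+R}+\frac\beta2.$$

The upper bound in (11) says that $g(2)<0$. Since $g$ is Lipschitz, we can fix $c,C>0$ with $g(y)\le-3c+C(2-y)$ on $[0,2]$. Since $\rho<1+R$, we can fix small $\delta,\theta>0$ and a large $d_0$ such that

$$C\delta\le c,\qquad\frac{\rho\delta}{1-\delta}\le\frac{1-\theta}3,\qquad\frac\rho{1+R}\le(1-\theta)\tanh\frac{d_0}2.\tag{12}$$

None of these constants depends on $n$.

Consider the following opening. Play $(0,\dots,0)$ once, then play $(j,\dots,j)$ exactly $N$ times for each $j\ge2$. After that, alternate between $(0,1,\dots,1)$ and $(1,0,\dots,0)$. Along this sequence, $f_j=\varphi$ for $j\ge2$, while $f_0,f_1\to1$ and $G_j\to-\infty$. By (B2), $d:=\ln(p_1/p_0)\to0$.

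So with positive probability the algorithm reaches a state in which every agent has $f_0\ge1-\delta$ and $d\in[-d_0,\ln2]$, with all $G_j$ as negative as we wish. Restart time there. Let $\tau$ be the first round in which some agent has $p(B)<1-\theta$ or draws an action $j\ge2$.

Action 0 never fails, so $f_0\ge1-\delta$ forever. Before $\tau$,

$$d'=d-\eta\beta\,p(B)\tanh\frac d2+\eta(1-\beta)(u_1-u_0),\qquad-\frac1{1+R}\le u_1-u_0\le\frac\delta{1-\delta}.$$

For fixed $p(B)$ and $u$, the map $d\mapsto d'$ is increasing. By (12), it preserves $[-d_0,\ln2]$. Hence, before $\tau$, every agent has

$$c_4\le p_1\le2/3,\qquad c_4:=\frac{1-\theta}{1+e^{d_0}}.$$

The expected increment of $1-f_1$ is then at most $\gamma[(2/3)^n-c_4(1-f_1)]$. Let $X_t$ be the martingale part of $1-f_1$. For $t\le\tau$,

$$\gamma c_4\sum_{s<t}(1-f_1(s))\le1+X_t+\gamma(2/3)^nt.$$

Take $n$ so large that $C(2/3)^n\le cc_4$. Since $2-y\le\delta+1-f_1$, we obtain

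$$G_j(t)\le G_j(0)-\eta ct+\frac{\eta C}{\gamma c_4}(1+X_t)\qquad(t\le\tau).$$

By Azuma's inequality, there is $b$, independent of the starting state, such that with probability at least $3/4$ the last term is at most $b+\eta ct/2$ for all $t$ and all agents. On this event,

$$p_j(t)\le e^{G_j(0)+b-\eta ct/2}\qquad(j\ge2,\ t\le\tau).$$

Choose the opening so long that these bounds sum to less than $\min(\theta,1/4)$ over all agents, actions, and times. They then exclude $p(B)<1-\theta$. The probability that some action $j\ge2$ is drawn while obeying its bound is at most $1/4$. Hence $\Pr(\tau=\infty)\ge1/2$.

On $\{\tau=\infty\}$, the joint action $(1,\dots,1)$ has conditional probability at least $c_4^n$ in every round. Its lower frequency is therefore almost surely at least $c_4^n$. ∎

For example, take $\beta=\alpha_l=0.1$, $\alpha=0.01$, and $T=10$, as in [1]. Theorem 1 covers every game with at most 9 actions per agent. With 22 actions, (11) reads $0.4<\varphi<8/19$, and $\varphi=1-0.9^5=0.40951$ satisfies it. The same parameters can then miscoordinate forever in a large team.

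## VI. CONCLUSION

This article extends the local, model-based theorem of [1] to a global theorem for the WRFMR algorithm. After one optimal play, the agents almost surely lock in on optimal joint actions. This holds in every game when $0<\beta<1/k$ and $\alpha\beta\le T$, and in strict games for every $\beta\in(0,1/2)$ when $\alpha/T$ is small. For arbitrary games, a restriction of order $1/k$ on the weight is necessary.

The exact threshold between $1/k$ and $2/k$ remains open, and at $\beta=0$ we prove only local stability. We do not bound the lock-in time, and we do not treat noisy rewards or stochastic games.

## REFERENCES

[1] H. Liu, Z. Zhang, and D. Wang, "WRFMR: A multi-agent reinforcement learning method for cooperative tasks," *IEEE Access*, vol. 8, 2020, doi: 10.1109/ACCESS.2020.3040985.

[2] C. Claus and C. Boutilier, "The dynamics of reinforcement learning in cooperative multiagent systems," in *Proc. AAAI*, 1998, pp. 746–752.

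[3] S. Kapetanakis and D. Kudenko, "Reinforcement learning of coordination in cooperative multi-agent systems," in *Proc. AAAI*, 2002.

[4] Z. Zhang, D. Zhao, J. Gao, D. Wang, and Y. Dai, "FMRQ—A multiagent reinforcement learning algorithm for fully cooperative tasks," *IEEE Trans. Cybern.*, vol. 47, no. 6, pp. 1367–1379, 2017.

[5] Z. Zhang, D. Wang, and J. Gao, "Learning automata-based multiagent reinforcement learning for optimization of cooperative tasks," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 32, no. 10, 2021.

[6] M. Lauer and M. Riedmiller, "An algorithm for distributed reinforcement learning in cooperative multi-agent systems," in *Proc. ICML*, 2000.

[7] X. Wang and T. Sandholm, "Reinforcement learning to play an optimal Nash equilibrium in team Markov games," in *Proc. NIPS*, 2002, pp. 1603–1610.

[8] M. Li, W. Lai, and H. Wang, "Characterizing oblivious common-reward multi-player bandits: Universal stationarity, coordination traps, and certified global rates," 2026, arXiv:2610.29673.

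[9] J. Hofbauer, "A general cooperation theorem for hypercycles," *Monatsh. Math.*, vol. 91, 1981.

[10] S. J. Schreiber, M. Benaïm, and K. A. S. Atchadé, "Persistence in fluctuating environments," *J. Math. Biol.*, vol. 62, 2011, arXiv:1005.2580.

[11] M. Benaïm and S. J. Schreiber, "Persistence and extinction for stochastic ecological models with internal and external variables," *J. Math. Biol.*, vol. 79, 2019, arXiv:1808.07888.

[12] H. P. Young, "The evolution of conventions," *Econometrica*, vol. 61, no. 1, pp. 57–84, 1993.

[13] D. Williams, *Probability with Martingales*. Cambridge, U.K.: Cambridge Univ. Press, 1991.
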